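# The Computational Price of Arbitrary Behavior Policies in Off-Policy Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy policy optimization in which an arbitrary behavior policy selects state-action pairs and a critic returns the signs of their advantages. Coordinate Ascent Policy Optimization (CAPO) is known to converge in this setting. We ask how fast any method can converge, measured by the number of samples whose advantage exceeds $\varepsilon$.

For CAPO this number is $O(1/\varepsilon)$ under every behavior policy. With unlimited computation it can be made polynomial in the description length of the MDP, even for $\varepsilon=0$. Our main result is that, under a standard cryptographic assumption, **no polynomial-time learner improves on the exponent of CAPO**. For every $\delta>0$, each such learner can be forced to receive $\varepsilon^{-1+\delta}$ of these samples on a two-action MDP of size $\mathrm{polylog}(1/\varepsilon)$.

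For $T$ samples from a fixed behavior distribution and MDPs of size $\mathrm{polylog}(T)$, the optimal number of improving samples for polynomial-time learners is $\exp((\log T)^{1/2+o(1)})$. Hence computation and information separate already in tabular policy optimization.

## 1 Introduction

Policy optimization is well understood when every state-action pair is evaluated in every iteration. Policy gradient methods then converge globally (Agarwal et al., 2021), and policy mirror descent converges linearly (Xiao, 2022; Johnson et al., 2023). In *off-policy* learning, a behavior policy decides which pairs are evaluated (Degris et al., 2012; Laroche and Tachet des Combes, 2021). Su et al. (2023) model this choice as a *coordinate generator*. Their algorithm, CAPO, moves one softmax parameter according to the sign of its advantage. They study convergence under any generator that visits every pair infinitely often, and they obtain $O(1/m)$ rates after $m$ updates for three particular generators.

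Two issues remain. (i) *A rate for arbitrary behavior.* A generator can spend any amount of time on pairs that offer no improvement, so no bound on elapsed time holds for all generators. One can instead count the samples whose advantage exceeds $\varepsilon$. (ii) *The best possible rate.* A count of order $1/\varepsilon$ corresponds to a $1/m$ rate, and a count of order $\log(1/\varepsilon)$ to a linear rate. It is natural to hope for the latter from a learner with memory, a learned model, or global updates. This leads to the question: *Can an off-policy learner attain a linear rate under every behavior policy?*

The answer is yes with unlimited computation and, assuming pseudorandom functions, no in polynomial time. The negative answer faces three challenges.

(i) Classical lower bounds for policy iteration make a specified rule traverse a counter. Our learner may jump to any stochastic policy at any time. We therefore protect each counter step with a fresh password.

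(ii) A small MDP cannot store exponentially many passwords, so it must compute them. The learner controls the states performing this computation and receives feedback on them. We arrange that their correct actions depend only on information it already has.

(iii) To obtain the exponent $1$, the advantages must shrink only slightly faster than the counter grows. We achieve this with a counter of large radix.

**Our Contributions.**

- We show that CAPO has a $1/m$ rate under every generator, and that no polynomial-time learner has a better exponent (Proposition 1 and Theorem 2).
- We show that the obstruction is computational. For any finite class $\mathcal M$ of MDPs, some learner receives at most $|\mathcal A|\ln|\mathcal M|$ improving samples, with no dependence on coverage or horizon (Theorem 1).
- For a fixed behavior distribution, we give an efficient algorithm and a nearly matching lower bound (Theorem 3).

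**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\operatorname{sign}(0)=0$.

## 2 Preliminaries

**Markov Decision Processes.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, rewards in $[0,1]$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. For a stationary policy $\pi$, the value, action-value and advantage functions are $V^\pi$, $Q^\pi$ and $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. We use the performance difference identity (Kakade and Langford, 2002):
$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}g,\qquad g(s)=\sum_a\pi'(a|s)A^\pi(s,a).\tag{1}$$
An MDP is *$L$-bit* if its rewards, transition probabilities and discount factor are ratios of $L$-bit integers.

**Learning From a Coordinate Generator.** In round $t$:

1. The learner chooses any stationary policy $\pi_t$.
2. The generator, knowing $\pi_t$ and the past, presents a pair $(s_t,a_t)$.
3. The learner observes this pair and $\operatorname{sign}A^{\pi_t}(s_t,a_t)$.

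The number of *$\varepsilon$-mistakes* is
$$M_\varepsilon(T)=\big|\{t\le T:A^{\pi_t}(s_t,a_t)>\varepsilon\}\big|.$$
A bound $M_\varepsilon\le C/\varepsilon$ for all $\varepsilon$ says that the $m$-th largest sampled advantage is at most $C/m$. Mistake bounds also give optimization guarantees. If the generator presents a pair of advantage above $\varepsilon$ whenever one exists, then by (1) a learner with $M_\varepsilon\le M$ plays an $\varepsilon H$-optimal policy within $M+1$ rounds.

The learner may be randomized and is given $\mathcal S,\mathcal A,\gamma,L,T,\varepsilon$. It is *efficient* if it outputs rational policies in total time polynomial in $|\mathcal S|,|\mathcal A|,H,L,T$ and, when $\varepsilon>0$, in $1/\varepsilon$.

**Pseudorandom Functions.** A *branching program of size $\ell$* has $\ell$ layers of $\ell$ nodes, followed by two sinks labeled $0$ and $1$. All nodes of a layer read the same input position. Each node has two edges into the next layer, one for each value of that bit. The output is the label reached from a fixed start node.

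**Assumption 1.** There are $\beta\in(0,1]$ and keyed functions $F_K:\{0,1\}^\kappa\to\{0,1\}$, with keys of length $\mathrm{poly}(\kappa)$, such that for all large $\kappa$:

- No oracle circuit of size $2^{\kappa^\beta}$ distinguishes $F_K$, for a random key $K$, from a uniformly random function with advantage above $1/10$.
- Each $F_K$ has a branching program of size $\ell=\mathrm{poly}(\kappa)\ge\kappa$, and the position read by each layer is independent of $K$.

Every function family in $\mathrm{NC}^1$ has such programs (Barrington, 1989). Thus Assumption 1 follows from the subexponential hardness of the decisional Diffie–Hellman problem (Naor and Reingold, 2004). Only our lower bounds use it.

## 3 Methodology

### 3.1 Convergence Rates With General Coordinate Selection

CAPO uses $\pi(a|s)\propto e^{\theta(s,a)}$ and adds $\alpha_t\operatorname{sign}A^{\pi_t}(s_t,a_t)$ to $\theta(s_t,a_t)$. The following observation is a short variant of the one-step analysis of Su et al. (2023), with step sizes inside their admissible range.

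**Proposition 1.** *If $\alpha_t\ge\ln(2/\pi_t(a_t|s_t))$, then CAPO satisfies $M_\varepsilon(T)\le2|\mathcal S|H/\varepsilon$ for every generator, every $T$ and every $\varepsilon>0$.*

The same feedback contains enough information for a far stronger guarantee.

**Theorem 1 (Unlimited Computation).** *Let $\mathcal M$ be a finite class of MDPs on $\mathcal S,\mathcal A$. There is a deterministic learner such that, for every MDP in $\mathcal M$, every generator and every $T$,*
$$M_0(T)\le|\mathcal A|\ln|\mathcal M|.$$
*For the class of all $L$-bit MDPs, this bound is $O(|\mathcal S|^2|\mathcal A|^2L)$.*

*Proof.* Both results are proved in Appendix A. ∎

### 3.2 Optimality of CAPO Among Efficient Learners

**Theorem 2 (Efficient Learners).** *Suppose Assumption 1 holds. For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For every efficient learner and every sufficiently small $\varepsilon\in\{2^{-1},2^{-2},\dots\}$, there exist an $L$-bit two-action MDP with*
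$$|\mathcal S|,\ H,\ L\le\log^C(1/\varepsilon)$$
*and a deterministic generator that visits every pair infinitely often, such that with probability at least $4/5$,*
$$A^{\pi_t}(s_t,a_t)>\varepsilon\quad\text{and}\quad\|V^*-V^{\pi_t}\|_\infty\ge\frac1{|\mathcal S|}\qquad\text{for all }t\le T:=\lceil\varepsilon^{-1+\delta}\rceil.$$

*Proof Sketch.* Appendix B contains the full proof. (i) The generator keeps an $n$-digit counter in base $m$. Each increment opens a block of states whose correct actions form a password, computed by $F_K$ from the more significant digits. (ii) The MDP evaluates $F_K$ through branching programs. The correct action at a program node is the input bit it reads, so correcting that action reveals nothing about $K$. (iii) The generator corrects the learner on opened blocks and auxiliary states. When nothing remains to correct, it increments the counter. (iv) An efficient learner cannot predict the next password. The process lasts about $m^n$ rounds, with advantages of order $(64\ell m)^{-n}$. Taking $m$ to be a large power of $\ell$ gives the result. ∎

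**Remark 1.** On these MDPs, CAPO makes at most $\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$ mistakes, and the learner of Theorem 1 makes at most $\mathrm{polylog}(1/\varepsilon)$. The exponent $1$ is therefore exact for efficient learners.

### 3.3 Convergence Rates With a Fixed Behavior Distribution

Now suppose the pairs are drawn independently from a distribution $\nu$ known to the learner. Put
$$N=|\mathcal S||\mathcal A|,\qquad J=\lfloor H\ln H\rfloor+1,\qquad \Gamma=|\mathcal A|(NJ+1).$$

**Theorem 3 (Fixed Distribution).**

*(a) There is an efficient learner such that, for every MDP, every $\nu$ and every $T\ge2$,*
$$\mathbb E\,M_0(T)\le3N^2\Gamma\exp\big(2\sqrt{\ln T\,\ln\Gamma}\big).$$

*(b) Suppose Assumption 1 holds. For every efficient learner and every sufficiently large $T$, there exist an $L$-bit two-action MDP with $\gamma=1/2$ and $|\mathcal S|,L\le\mathrm{polylog}(T)$, and a full-support distribution $\nu$, such that*
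$$\mathbb E\,M_0(T)\ge2^{\sqrt{(\log_2T)/10}-6}.$$

*Proof Sketch.* For (a), we group pairs by sampling frequency and solve the frequent groups before waiting for a rare one. For (b), frequencies play the role of the adaptive generator. Feedback that could expose the key arrives only after many mistakes at more frequent states. Appendix C gives the details. ∎

**Table 1.** Mistake counts for MDPs whose parameters are polylogarithmic in $1/\varepsilon$ or $T$. Lower bounds use Assumption 1.

| Generator and count | Efficient, upper bound | Efficient, lower bound | Unlimited computation |
|---|---|---|---|
| Arbitrary, $M_\varepsilon$ | $\varepsilon^{-1-o(1)}$ | $\varepsilon^{-1+\delta}$ | $\mathrm{polylog}(1/\varepsilon)$ |
| Fixed distribution, $M_0$ | $e^{O(\sqrt{\log T\log\log T})}$ | $e^{\Omega(\sqrt{\log T})}$ | $\mathrm{polylog}(T)$ |

## 4 Discussions

**The Source of the Hardness.** The hard MDPs are acyclic apart from an absorbing state, so backward induction solves them once the model is known. The lower bounds hold even if the learner knows everything except the key. What it cannot do efficiently is extract the model from feedback that it does not select.

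**Approximate Magnitudes.** Theorem 2 also holds against a critic that reports each sampled advantage within a factor of $6$ (Remark 3).

**Scope.** The generator in Theorem 2 adapts to the learner, which the framework of Su et al. permits. The generator in Theorem 3(b) is fixed, but that result counts all positive advantages, including very small ones. Neither lower bound covers a learner that selects its own coordinates, observes transitions, or sees the entire sign vector.

## 5 Related Work

**Lower Bounds for Policy Optimization.** Exponential and subexponential lower bounds are known for particular switching rules (Melekopoglou and Condon, 1994; Fearnley, 2010; Friedmann et al., 2011), and our use of a counter descends from these works. Disser et al. (2025) treat classes of ranking-based rules. Johnson et al. (2023) treat methods that increase the probability of the greedy action. Those results are unconditional but restrict the update. Ours allow every efficient update and restrict the feedback. A recent superpolynomial query lower bound for acyclic unique sink orientations (arXiv:2612.37748) uses instances not guaranteed to be realizable. Circuit simulation inside MDPs appears in Fearnley and Savani (2015).

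**Computational Barriers to Learning.** Earlier separations in RL concern exponentially large state spaces (Kane et al., 2022; Golowich et al., 2024). To our knowledge, Theorem 2 is the first for tabular policy optimization. Cryptographic hardness of learning automata goes back to Kearns and Valiant (1994). Blum (1994) used pseudorandom sequences to obstruct efficient mistake-bound learning, and Angluin and Kharitonov (1995) made invalid queries uninformative. Our constructions use versions of both ideas. Bei et al. (2013) study trial and time complexity when a solver sees one violated constraint at a time.

**Halving Arguments.** Theorem 1 combines halving (Littlestone, 1988) with the fixed-point map of Nash (1951). Related uses of fixed points include issue-by-issue median voting (Kramer, 1972) and balanced queries for contraction maps (Chen et al., 2024).

## 6 Conclusion

With advantage signs on coordinates chosen by an arbitrary behavior policy, the exponent of CAPO's rate is optimal for polynomial-time learners under Assumption 1. Unlimited computation permits a superpolynomial improvement from the same feedback. A fixed behavior distribution narrows this gap but does not remove it. We leave open whether a similar barrier applies to switching rules that see every advantage sign of a deterministic policy.

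# Appendix

## A Proofs of the Results in Section 3.1

### A.1 Proof of Proposition 1

Each CAPO update makes the vector $g$ in (1) nonnegative, so no value decreases. Suppose $A^{\pi_t}(s_t,a_t)>0$, and put $z=(e^{\alpha_t}-1)\pi_t(a_t|s_t)\ge1$. The new distribution at $s_t$ mixes the old one with the point mass at $a_t$, giving the latter weight $z/(1+z)\ge1/2$. By (1), the value of $s_t$ rises by at least $A^{\pi_t}(s_t,a_t)/2$. Since $\sum_sV^\pi(s)\in[0,|\mathcal S|H]$, we obtain
$$\sum_t\big(A^{\pi_t}(s_t,a_t)\big)_+\le2|\mathcal S|H.\qquad∎$$

### A.2 Proof of Theorem 1

**Lemma 1.** *For every nonempty finite class $\mathcal V$ there is a policy $\pi$ such that, for each $(s,a)$, at least $|\mathcal V|/|\mathcal A|$ models $M\in\mathcal V$ satisfy $A_M^\pi(s,a)\le0$.*

*Proof.* Let $k=\lceil|\mathcal V|/|\mathcal A|\rceil$. Let $q_\pi(s,a)$ be the positive part of the $k$-th smallest of the numbers $A_M^\pi(s,a)$, $M\in\mathcal V$. It is continuous in $\pi$. By Brouwer's theorem, the map
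$$\pi(a|s)\longmapsto\frac{\pi(a|s)+q_\pi(s,a)}{1+\sum_{a'}q_\pi(s,a')}$$
has a fixed point. At that point, $q_\pi(s,a)=\pi(a|s)\sum_{a'}q_\pi(s,a')$.

Fix $s$. Every model satisfies $\sum_a\pi(a|s)A_M^\pi(s,a)=0$, so it assigns nonpositive advantage to some action with $\pi(a|s)>0$. Some such action is shared by at least $k$ models. For this action $q_\pi(s,a)=0$, which forces $\sum_{a'}q_\pi(s,a')=0$. This is the claim. ∎

The learner starts with $\mathcal V=\mathcal M$ and plays the policy of Lemma 1. After a positive sign, it deletes every model that predicted a nonpositive one. The true model is never deleted, so $1\le|\mathcal M|(1-1/|\mathcal A|)^{M_0(T)}$. This gives the first bound. The second follows because there are at most $2^{2L(|\mathcal S|^2|\mathcal A|+|\mathcal S||\mathcal A|+1)}$ $L$-bit MDPs. ∎

**Remark 2.** The fixed point may have irrational probabilities, but our separations do not depend on this. Each hard family below has two actions and a common topological order. Process its states backward, choosing at each one an action weakly preferred by at least half of $\mathcal V$. The resulting deterministic policy satisfies Lemma 1.

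## B Proof of Theorem 2

Logarithms in this appendix have base $2$. Let $\kappa=(\log(1/\varepsilon))^{\lceil2/\beta\rceil}$, and let $\ell$ be as in Assumption 1. Let $m$ be the least power of two that is at least $(64\ell)^{2/\delta}$. Define
$$\tau_i=(64\ell m)^{-i},\qquad u_i=(1-1/\ell)^\ell\tau_i\in[\tau_i/4,\ \tau_i/e].$$
Let $n$ be the largest integer for which $D=n(\ell+3)$ satisfies
$$2^{11}\varepsilon D\le\tau_n.\tag{2}$$
Then $n\log m\le\log(1/\varepsilon)$, and $\kappa,\ell,m,D$ are polylogarithmic in $1/\varepsilon$. Since $64\ell m\le m^{1+\delta/2}$, the maximality of $n$ gives
$$m^{n+1}\ge\varepsilon^{-(1-\delta/2)}/\mathrm{polylog}(1/\varepsilon).$$
Hence $T<m^{n-1}$ for small $\varepsilon$.

### B.1 Construction of the MDP

A *counter* is $k=(k_1,\dots,k_n)\in\{0,\dots,m-1\}^n$, read in base $m$ with $k_1$ most significant. For $i\in[n]$, $j\in[m-1]$ and $h\in[\kappa]$, put
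$$z(i,j,k_{<i})_h=F_K(i,j,h,k_1,\dots,k_{i-1}).$$
The argument is written in fixed-width binary fields and padded to $\kappa$ bits. We call $z(i,j,k_{<i})\in\{0,1\}^\kappa$ a *password*.

We first build an undiscounted acyclic process with terminal payoffs and actions $0,1$. Level $i$ contains the following states.

**Program states.** For every $(j,h)$ and $a\in\{0,1\}$, take a copy $\Pi_{i,j,h,a}$ of the branching program. Its sink labeled $a$ pays $\tau_i$, and its other sink pays $0$. At a node, action $v$ follows edge $v$ with probability $1-1/\ell$. With probability $1/\ell$ it exits as follows:

- If the node reads bit $p$ of $k_{i'}$, where $i'<i$, it moves to the literal state $(i',p,v)$ defined below.
- Otherwise it reads a constant fixed by $(i,j,h)$. It moves to a terminal paying $1/(32m)$ if $v$ equals that constant, and $0$ if not.

**Reference states.** Take two further copies with $j=h=1$. Both sinks pay $3\tau_i/4$ in the first copy and $7\tau_i/8$ in the second. Their start nodes are $\mathrm{ref}_i$ and $\mathrm{ref}'_i$. Their nodes also count as program states.

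**Password states.** At $(i,j,h)$, action $a$ leads to the start of $\Pi_{i,j,h,a}$. The $\kappa$ states with the same $(i,j)$ form a *block*.

**Flag states.** At flag $(i,j)$, action $1$ leads to a uniformly random state of block $(i,j)$. Action $0$ leads to $\mathrm{ref}_i$.

**Literal states.** For $p\in[\log m]$ and $v\in\{0,1\}$, both actions at literal $(i,p,v)$ draw $j$ uniformly from $\{0,\dots,m-1\}$ and move to:

- flag $(i,j)$, if $j\ge1$ and bit $p$ changes to $v$ when passing from $j-1$ to $j$;
- $\mathrm{ref}'_i$, if $j=0$ and $v=0$;
- $\mathrm{ref}_i$, otherwise.

Give terminals height $0$. Allot $\ell+3$ consecutive heights to each level: $\ell$ for the program layers, then one each for passwords, flags and literals. Insert pass-through copies of states so that every transition lowers the height by exactly one. A terminal gives its payoff as a reward and moves to a zero-reward absorbing state. Set $\gamma=1-1/(2D)$.

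Discounting multiplies the action values at height $d$ by $\gamma^d\in[1/2,1]$. We therefore work with undiscounted values. The MDP has polylogarithmic $|\mathcal S|,H,L$. Its state names, heights and discount factor are independent of $K$.

### B.2 Target Actions and Their Advantages

Fix a counter $k$. Block $(i,j)$, with password $z(i,j,k_{<i})$, is *open* if $j\le k_i$ and *hidden* otherwise. Assign *target actions* and *weights* as follows.

| State at level $i$ | Target action | Weight $w_s$ |
|---|---|---|
| Program state reading a constant | That constant | $\tau_1$ |
| Program state reading a bit of $k_{i'}$ | That bit | $\tau_{i'+1}$ |
| Password state in an open block | Its password bit | $u_i/8$ |
| Flag $(i,j)$ | $\mathbb I\{j\le k_i\}$ | $u_i/8$ |

Other states have no target. By (2),
$$w_s\ge\tau_n/32\ge64\varepsilon D.\tag{3}$$

The *agreement* of $\pi$ with a block is the average, over its states, of the probability of playing the password bit. Call $\pi$ *typical for $k$* if its agreement with every hidden block lies in $[3/8,5/8]$. Let $\sigma$ play the target wherever one exists and follow $\pi$ elsewhere.

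**Lemma 2.** *If $\pi$ is typical for $k$, then each state $s$ with target $a$ satisfies*
$$w_s\le Q^\sigma(s,a)-Q^\sigma(s,1-a)\le8w_s.$$

*Proof.* Under $\sigma$, each program follows its input. The contribution of exits to the value of a program node depends only on its level and layer. In particular, there is a number $C_i$ such that the start of $\Pi_{i,j,h,a}$ has value
$$C_i+u_i\,\mathbb I\{a=z(i,j,k_{<i})_h\}.$$
The reference states have values $C_i+3u_i/4$ and $C_i+7u_i/8$.

The gap at an open password state is therefore $u_i$. At the flag of an open block it is $u_i/4$. At the flag of a hidden block with agreement $\rho$, it is $u_i(3/4-\rho)\in[u_i/8,3u_i/8]$. This proves the claim for passwords and flags.

Flag $(i,j)$ has value $C_i+3u_i/4+(u_i/4)\mathbb I\{j\le k_i\}$. Write $\mathrm{bit}_p(j)$ for bit $p$ of $j$. The value of literal $(i,p,1)$ minus that of literal $(i,p,0)$ is
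$$\frac1m\left(\frac{u_i}4\sum_{j=1}^{k_i}\big(\mathrm{bit}_p(j)-\mathrm{bit}_p(j-1)\big)-\frac{u_i}8\right)=\frac{u_i}{8m}\big(2\,\mathrm{bit}_p(k_i)-1\big).$$

Now consider a program state at level $i$. Its two successors in the program differ in value by at most $\tau_i\le w_s$. If it reads a bit of $k_{i'}$, its exits favor the target by $u_{i'}/(8m\ell)\in[2w_s,3w_s]$. If it reads a constant, they favor the target by $1/(32m\ell)=2w_s$. In either case the total gap lies in $[w_s,4w_s]$. ∎

Let $x_s$ be the probability that $\pi$ misses the target at $s$. Call $s$ *faulty* if $x_sw_s>4\varepsilon$. This can be decided from $\pi$, $k$ and the open passwords, without knowing $K$.

**Lemma 3.** *Suppose $\pi$ is typical for $k$, and let $s$ be a faulty state of least height. Its target has discounted advantage greater than $\varepsilon$.*

*Proof.* Let $s'$ have smaller height than $s$. By the undiscounted form of (1), $V^\sigma(s')-V^\pi(s')$ is the expected sum, along a trajectory of $\pi$, of the miss probability times the gap in Lemma 2. States without a target contribute zero. There are at most $D$ terms, each in $[0,32\varepsilon]$. Hence
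$$0\le V^\sigma(s')-V^\pi(s')\le32\varepsilon D\le w_s/2,$$
by (3). The gap at $s$ under $\pi$ thus lies in $[w_s/2,17w_s/2]$. The target's advantage is $x_s$ times this gap. After discounting, it is at least $x_sw_s/4>\varepsilon$. ∎

### B.3 The Generator and the Reduction

The generator starts at $k=0$. In round $t\le T$, it increments $k$ once if $\pi_t$ has no faulty state. It then presents the target at a faulty state of least height, breaking ties in a fixed order. If none exists, it presents a fixed pair. After round $T$ it cycles through all pairs forever. Since $T<m^{n-1}$, the digit $k_1$ stays zero throughout the first $T$ rounds.

Consider a simulation with oracle access to a function $F$ in place of $F_K$. It runs the learner and this generator, and always reports the sign $+1$. Let $E$ be the event that, in every round, $\pi_t$ is typical for both $k$ and $k+1$, where $k$ is the counter at the start of the round.

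**Lemma 4.** *If $F$ is uniformly random, then $\Pr(E)\ge9/10$ for small $\varepsilon$.*

*Proof.* The simulation up to the choice of $\pi_t$ uses only passwords open at counters at most $k$. A password $z(i,j,k'_{<i})$ hidden at $k'$ is open only at counters with prefix $k'_{<i}$ and $i$-th digit at least $j>k'_i$. All such counters exceed $k'$. Thus every password hidden at $k$ or $k+1$ is uniform, conditionally on the simulation so far.

Its agreement with $\pi_t$ is an average of $\kappa$ independent variables in $[0,1]$, each of mean $1/2$. Hoeffding's inequality and a union bound give $\Pr(E^c)\le4Tnm\,e^{-\kappa/32}$. This tends to zero because $\kappa\ge\log^2(1/\varepsilon)$. ∎

*Proof of Theorem 2.* Running the simulation and then checking $E$ takes time $(1/\varepsilon)^{O(1)}$, whereas $2^{\kappa^\beta}\ge2^{\log^2(1/\varepsilon)}$. By Assumption 1, $\Pr(E)\ge4/5$ when $F=F_K$ for a random key. Fix a key for which this holds over the learner's randomness.

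On $E$, the generator always finds a faulty state. Indeed, an increment opens a block that was hidden at $k$, with the same password. Its agreement is at most $5/8$, so one of its states has $x_s\ge3/8$. By (3), that state is faulty.

By Lemma 3, every presented pair has advantage above $\varepsilon$. All simulated signs are therefore correct, and on $E$ the simulation coincides with the real interaction.

Finally, block $(1,1)$ is always hidden. At one of its states, $\pi_t$ misses the password bit with probability at least $3/8$. The target actions are optimal in the level-$1$ programs, because all their gaps are positive. The discounted loss at this state is consequently at least
$$\frac12\cdot\frac38u_1\ge\frac{3}{4096\,\ell m}\ge\frac1{|\mathcal S|},$$
using $|\mathcal S|\ge m\kappa\ell^2$ and small $\varepsilon$. ∎

**Remark 3.** The proof of Lemma 3 places the presented advantage in $[x_sw_s/4,17x_sw_s/2]$. The simulation can therefore also report $3x_sw_s/2$, which is accurate within a factor of $6$.

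## C Proofs of the Results in Section 3.3

### C.1 Proof of Theorem 3(a)

Let $B=\lceil\sqrt{\ln T/\ln\Gamma}\rceil$ and $R=T^{1/B}$. For $b\in[B]$, *band $b$* consists of the pairs with $R^{-b}<\nu(s,a)\le R^{-(b-1)}$. The learner maintains a deterministic policy.

The procedure Solve$(0)$ does nothing. For $b\ge1$, Solve$(b)$ repeats the following *pass*, with $a$ cycling through $\mathcal A$:

1. Call Solve$(b-1)$.
2. Hold the policy fixed until every pair in band $b$ has been sampled. Return if none has positive advantage.
3. Switch to $a$ at every state $s$ for which $(s,a)$ is in band $b$ and has positive advantage.

The learner runs Solve$(B)$ and then keeps its policy. Every switch raises some value and lowers none, so each call terminates almost surely. When Solve$(b)$ returns, no pair in bands $1,\dots,b$ is improving.

**Lemma 5.** *Each call makes at most $\Gamma$ passes.*

*Proof.* We adapt the action-elimination argument of Ye (2011) and Hansen et al. (2013). Let $\bar\pi$ be the final policy of the call, and put $\xi(\pi)=\|V^{\bar\pi}-V^\pi\|_\infty$. Let $\pi$ be the policy at the start of a pass. Let $\pi'$ be the policy $|\mathcal A|$ passes later, or $\bar\pi$ if the call ends sooner. We claim that
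$$V^{\pi'}(s)\ge Q^\pi(s,\bar\pi(s))\qquad\text{for all }s.$$

This is immediate if $\pi'=\bar\pi$. If $(s,\bar\pi(s))$ lies in a band below $b$, it is non-improving after step 1. If it lies in band $b$, then in the pass for that action it is non-improving or is adopted. In both cases the claim follows from monotonicity of the values. Any other pair cannot be adopted during the call, so $\pi(s)=\bar\pi(s)$ and the claim again holds. It follows that $\xi(\pi')\le\gamma\,\xi(\pi)$.

Suppose $\xi(\pi)>0$. By (1), some $s$ satisfies $-A^{\bar\pi}(s,\pi(s))\ge\xi(\pi)/H$. Any later policy $\pi''$ using this pair has $V^{\pi''}\le V^{\bar\pi}$, and hence
$$\xi(\pi'')\ge V^{\bar\pi}(s)-Q^{\bar\pi}(s,\pi(s))\ge\xi(\pi)/H.$$
Since $\gamma^J<1/H$, this pair is never used after $J|\mathcal A|$ further passes. At most $N$ pairs can be eliminated. Once $\xi=0$, no switch is possible, and the call returns within $|\mathcal A|$ passes. ∎

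There are thus at most $2\Gamma^B$ holds in total. A hold for band $b$ has expected length at most $NR^b$. During it, each improving pair has probability at most $R^{-(b-1)}$. The hold therefore incurs at most $N^2R$ expected mistakes.

After termination, each improving pair has probability at most $1/T$. Consequently,
$$\mathbb E\,M_0(T)\le2N^2\Gamma^BT^{1/B}+N\le3N^2\Gamma e^{2\sqrt{\ln T\ln\Gamma}}.$$
The running time is polynomial in $T$ and $\Gamma$. ∎

### C.2 Proof of Theorem 3(b)

A fixed distribution cannot react to a fractional policy. We therefore need a construction whose auxiliary signs remain uninformative under such policies.

Consider gates $1,\dots,G$ with settings $x_g\in[0,1]$, and define
$$\Delta_g=b_g+\sum_{h<g}\omega_{gh}y_h,\qquad y_g=x_g\Delta_g.$$
Gate $g$ is *satisfied* if $y_g=(\Delta_g)_+$.

**Lemma 6.** *Suppose $W\ge1$ and $|b_g|+\sum_h|\omega_{gh}|\le W$ for all $g$. Put $\lambda_g=(2W)^{-g}$. There is a two-action MDP with $\gamma=1/2$ and $2G+1$ states, including the gates, such that for $x_g=\pi(1|g)$,*
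$$A^\pi(g,1)=\lambda_g(1-x_g)\Delta_g,\qquad A^\pi(g,0)=-\lambda_gx_g\Delta_g.$$
*All other advantages vanish. In particular, a gate has an improving action exactly when it is unsatisfied.*

*Proof.* Add a zero-reward absorbing state. For each $g$, add a state $g^\circ$ whose two actions both copy action $0$ at $g$. Set $r(g,1)=\lambda_g(b_g)_+$ and $r(g,0)=\lambda_g(-b_g)_+$.

For $h<g$, put $p_{gh}=2\lambda_g|\omega_{gh}|/\lambda_h$. If $\omega_{gh}>0$, action $1$ goes to $h$ and action $0$ to $h^\circ$, each with probability $p_{gh}$. If $\omega_{gh}<0$, exchange these destinations. We have $\sum_hp_{gh}\le1$, and the remaining probability goes to the absorbing state.

Inductively, $V^\pi(h)-V^\pi(h^\circ)=\lambda_hy_h$ for $h<g$. This gives $Q^\pi(g,1)-Q^\pi(g,0)=\lambda_g\Delta_g$, which yields both the formulas and the induction step. ∎

**Construction.** Put $n=\lfloor\sqrt{(\log_2T)/10}\rfloor$, $\kappa=n^{\lceil3/\beta\rceil}$ and $R=4^n$. Then $R^{4n+1}\le T\le2^{O(n^2)}$.

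Each binary string $u$ of length $i-1<n$ has a password $z_u\in\{-1,1\}^\kappa$, given by $z_{u,h}=2F_K(i,h,u)-1$. Level $i$ uses two affine forms in the gate outputs, an amplitude $e_i$ and a flag signal $\psi_i$. Start with $e_1=1$, and build each level in the following order.

1. *Copy gates.* For each $j<i$, add a gate with $\Delta=2\psi_j+2e_i$. From its output $y$, define $f_{ij}=y-2y_{\mathrm{flag}\,j}-e_i$. This signal represents bit $j$ of $u$. Constant input bits $0$ and $1$ are represented by $-e_i$ and $e_i$.
2. *Program gates.* Take one copy of the program for each $h\in[\kappa]$. Give sinks $0$ and $1$ the signals $-e_i$ and $e_i$. Consider a node $d$ layers above the sinks, reading the signal $f$, whose successors have signals $v_0,v_1$. With $c_d=3\cdot4^{d-1}$, define its gate and its signal by
$$\Delta=c_df+v_1-v_0,\qquad v=v_0+y-c_d(f+e_i)/2.$$
3. *Password gates.* Let $\Delta_{i,h}$ be the signal at the start of copy $h$.
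4. *Flag gate.* Give it $\Delta=\psi_i$, where
$$\psi_i=\frac1\kappa\sum_h(2y_{i,h}-\Delta_{i,h})-\frac{e_i}2,\qquad\text{and set}\quad e_{i+1}=y_{\mathrm{flag}\,i}-\frac{\psi_i}2.$$

There are $G=\mathrm{poly}(n)$ gates, with coefficients of $\mathrm{poly}(n)$ bits. Apply Lemma 6 with a bound $W$ independent of $K$.

Order the gates in $4n$ *classes*. First come the copy, program and flag classes of level $1$, then those of level $2$, and so on. The password classes follow in the order $n,n-1,\dots,1$. Give each pair in class $r$ probability $R^{-r}$, and spread the remaining probability uniformly over the non-gate pairs. This defines $\nu$.

**The path of a policy.** Start with the empty string $u_1$, and define
$$\rho_i=\frac1\kappa\sum_hz_{u_i,h}(2x_{i,h}-1),\qquad\phi_i=\operatorname{sign}(\rho_i-1/2).$$
Obtain $u_{i+1}$ by appending $1$ if $\phi_i=1$ and $0$ if $\phi_i=-1$. If $\phi_i=0$, the path stops. All later levels are then *inactive* and have $\phi=0$.

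**Lemma 7.** *Suppose all classes preceding that of gate $g$ are satisfied. Then $\operatorname{sign}\Delta_g$ equals:*

- *$\phi_j$, for copy gate $(i,j)$;*
- *the input bit it reads, written as $\pm1$, for a program gate at an active level;*
- *$z_{u_i,h}$, for password gate $(i,h)$ at an active level;*
- *$\phi_i$, for flag $i$;*
- *$0$, for program and password gates at inactive levels.*

*Proof.* We induct over the levels. Satisfied flags give $e_{j+1}=|\psi_j|/2$. The induction also gives $\psi_j=e_j(\rho_j-1/2)$ at active levels and $\psi_j=e_j=0$ at inactive ones. Thus the amplitudes are nonincreasing, $2e_i\le|\psi_j|$ for $j<i$, and $e_i>0$ exactly at active levels.

The sign of copy gate $(i,j)$ is therefore $\phi_j$. If that gate is satisfied, then $f_{ij}=\phi_je_i$.

For an arbitrary setting $x$ of a program gate,
$$v=(1-x)v_0+xv_1+c_d\big(xf-(f+e_i)/2\big).$$
Since $f=\pm e_i$, induction on $d$ gives $|v|\le4^de_i$, whatever the settings of the program gates. Hence $|v_1-v_0|\le\frac23c_de_i$, and $\operatorname{sign}\Delta=\operatorname{sign}f$.

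A satisfied program gate has $v=v_1$ when $f>0$ and $v=v_0$ when $f<0$. So, once all program gates are satisfied, $\Delta_{i,h}=e_iz_{u_i,h}$ and $\psi_i=e_i(\rho_i-1/2)$. At an inactive level these signals vanish. ∎

Let $r(\pi)$ be the first unsatisfied class, or $4n+1$ if there is none. A round *leaks* if its sample belongs to a class after $r(\pi_t)$. When $r=r(\pi_t)\le4n$, a mistake has conditional probability at least $R^{-r}$, and a leak has conditional probability at most $2GR^{-r-1}$. Therefore
$$\Pr(\text{some round leaks})\le\frac{2G}{R}\,\mathbb E\,M_0(T).\tag{4}$$

**Simulation.** Given an oracle $F$, maintain a set of *opened* strings, initially empty. Query only the passwords of opened strings.

To trace the path of $\pi_t$, compute $\phi_i$ at opened strings. At an unopened string, guess that $\phi_i=-1$ and that its password class is unsatisfied. Lemma 7 then determines a simulated value of $r(\pi_t)$. Draw the sample from $\nu$, and proceed as follows:

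- If the round leaks, stop.
- Otherwise, if the sample is a password gate of an unopened string on the path, open that string.
- Answer using Lemmas 6 and 7. Stop if the empty string has been opened or $T$ rounds have elapsed.

Call the run *lucky* if, in some round, an unopened string on the path has $\rho_i\ge1/2$. A satisfied active password class has $\rho_i=1$. Thus, when $F=F_K$, a run that is not lucky agrees with the real interaction until it stops.

**Lemma 8.** *By the time the empty string is opened, at least $2^{n-1}$ strings have been opened.*

*Proof.* When $u$ is opened, the simulated path continues with $u0$, if a further level exists. All password classes at later levels precede that of $u$, so they are deemed satisfied. Each of their strings is therefore already open and has $\rho_i=1$. Hence $u0,u01,u011,\dots$ are open, up to length $n-1$.

Every string with prefix $u0$ either equals some $u01^j$ or has a prefix $u01^j0$. By induction on opening time, all strings with prefix $u0$ are open. Apply this to the empty string and count that string too. ∎

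*Completion of the proof.* Let $Z$ be the event that the simulation is not lucky and either leaks or gives at least $2^{n-4}$ positive answers. Suppose first that $F$ is uniformly random, so that unopened passwords are independent of the past.

- By Hoeffding's inequality, the run is lucky with probability at most $nTe^{-\kappa/8}=o(1)$.
- At an opening, the sampled action and its password bit are independent and uniform. At least one of the two actions has policy probability below $1$. The answer is thus positive with conditional probability at least $1/4$. By Lemma 8 and a Chernoff bound, the probability of opening the empty string with fewer than $2^{n-4}$ positive answers is $o(1)$.
- While the empty string is unopened, some class is deemed unsatisfied. Each round then gives a positive answer with conditional probability at least $R^{-4n}/2$. Since $T\ge R^{4n+1}$, the probability of completing $T$ rounds with fewer than $2^{n-4}$ positive answers is $o(1)$.

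Hence $\Pr(Z)=1-o(1)$. Running the simulation and checking $Z$ takes time $2^{O(n^2)}$, while $\kappa^\beta\ge n^3$. Assumption 1 therefore gives a key for which $\Pr(Z)\ge4/5$. For this key, (4) and Markov's inequality imply
$$\frac45\le\left(\frac{2G}{4^n}+2^{4-n}\right)\mathbb E\,M_0(T).$$
Since $G=\mathrm{poly}(n)$, for large $T$ we conclude that
$$\mathbb E\,M_0(T)\ge2^{n-5}\ge2^{\sqrt{(\log_2T)/10}-6}.\qquad∎$$
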